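\documentclass[leqno,a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate,1]{label=(\alph*), ref=(\alph*)}

\swapnumbers
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Theorem}[Lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Lemma]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\HM}{\mathscr{H}}
\newcommand{\LM}{\mathscr{L}}
\newcommand{\cnt}[1]{\mathscr{C}^{#1}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\rl}{\underline{\boldsymbol{r}}}
\newcommand{\uD}{\mathrm{D}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Cut}{Cut}

\title{An elementary approach to the regularity of the\\ distance function from a closed set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
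Let $\delta$ be the distance from a closed subset of $\R^n$, measured in a uniformly convex $\cnt2$-norm. Kolasi\'nski and Santilli proved a Lipschitz estimate for $\grad\delta$ off the cut locus, and a structure theorem for the set where $\delta$ has no second order Taylor expansion. We derive both theorems from one inequality between two pairs, each consisting of a point and a nearest point. The argument uses neither level sets nor curvatures. It also gives more: twice differentiability propagates along the whole of each open normal segment. Hence the leftover set in the structure theorem can be removed. An example answers the question that was left open about that set.
\end{abstract}

\section{Introduction}

Notation and standard definitions are collected in sections~\ref{sec:notation} and~\ref{sec:basic}.

Throughout, $\phi$ is a uniformly convex norm on $\R^n$, of class $\cnt2$ away from the origin, and $K\subseteq\R^n$ is nonempty and closed. The \emph{distance function} and the \emph{nearest point projection} are
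\[
  \delta(x)=\min\{\phi(x-a):a\in K\},\qquad
  \xi(x)=\{a\in K:\phi(x-a)=\delta(x)\}.
\]
The \emph{unit normal bundle} $N$ consists of the pairs $(a,\eta)\in K\times\R^n$ such that $\phi(\eta)=1$ and $\delta(a+s\eta)=s$ for some $s>0$. Each of them has a \emph{reach} and an open \emph{normal segment},
\[
  \rr(a,\eta)=\sup\{s>0:\delta(a+s\eta)=s\},\qquad
  I(a,\eta)=\{a+r\eta:0<r<\rr(a,\eta)\}.
\]
The far ends $a+\rr(a,\eta)\eta$ of the bounded segments form the \emph{cut locus} $\Cut(K)$. This set can be dense in $\R^n\setminus K$, so regularity is studied on the sets
\[
  K_\sigma=\{a+r\eta:(a,\eta)\in N,\ 0<\sigma r\le\rr(a,\eta)\},\qquad 1<\sigma<\infty,
\]
which need not have interior points. The first main theorem of Kolasi\'nski and Santilli is the following.

\begin{Theorem}[{\cite[1.4]{KS}}]\label{KS1}
If $1<\sigma<\infty$ and $0<s<t<\infty$, then $\grad\delta$ is Lipschitz continuous on $K_\sigma\cap\{x:s\le\delta(x)\le t\}$.
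\end{Theorem}

Their second main theorem addresses a question of Hiriart-Urruty~\cite{HU}. Let $\Sigma_2$ be the set of points of $\R^n\setminus K$ at which $\delta$ is not pointwise twice differentiable. For $(a,\eta)\in N$ put
\[
  \rl(a,\eta)=\sup\bigl(\{0\}\cup\{\sigma r:\sigma>1,\ 0<r<\rr(a,\eta),\
  a+r\eta\text{ is a density point of }K_\sigma\}\bigr).
\]

\begin{Theorem}[{\cite[1.5]{KS}}]\label{KS2}
The following statements hold.
\begin{enumerate}
\item $\Cut(K)\subseteq\Sigma_2$.
\item For $(a,\eta)\in N$, the set $\{a+r\eta:0<r<\rl(a,\eta)\}$ is contained in $\Sigma_2$ or disjoint from it.
\item $\HM^{n-1}(\{(a,\eta)\in N:\rl(a,\eta)<\rr(a,\eta)\})=0$.
\item There are an $\HM^{n-1}$-null set $Z\subseteq N$ and a leftover (``residual'') set
\begin{equation}\label{eq:R}
  R\subseteq\{a+r\eta:(a,\eta)\in N,\ \rl(a,\eta)\le r<\rr(a,\eta)\}
\end{equation}
such that $\Sigma_2\setminus\Cut(K)=\{a+r\eta:(a,\eta)\in Z,\ 0<r<\rl(a,\eta)\}\cup R$.
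\end{enumerate}
In particular, $I(a,\eta)\cap\Sigma_2=\varnothing$ for $\HM^{n-1}$ almost all $(a,\eta)\in N$.
\end{Theorem}

In~\cite{KS}, Theorem~\ref{KS1} is obtained by first proving uniform continuity of $\xi$ and then comparing Taylor expansions of $\phi$-spheres, written as graphs in an adapted Euclidean structure. The proof of Theorem~\ref{KS2} adds an implicit function theorem for semiconcave functions, bounds for the principal curvatures of the level sets of $\delta$, a calculus of multivalued maps, and Buczolich's theorem~\cite{Buc} on density points under bi-Lipschitz maps.

There are older relatives of Theorem~\ref{KS1}. In the Euclidean case it follows from Federer's computation \cite[4.8]{Fed59}; see \cite[\S3]{San}, where approximate differentiability of $\xi$ is also propagated along normal segments, at density points of $K_\sigma$. For general norms the closest work is that of Caffarelli, Feldman and McCann \cite[Lemma~16]{CFM}. They compare the directions of two transport rays at interior points on a common level set of the potential. \emph{The idea of replacing the parallelogram law by two-sided bounds for $\phi^2$ is already in their paper.} Another approach, familiar from Hamilton--Jacobi theory, touches the function from both sides by smooth ones and applies a criterion for a Lipschitz derivative; see Fathi~\cite{Fat}. Either approach can be adapted to give Theorem~\ref{KS1}. For projections onto weakly convex sets in Banach spaces see Ivanov~\cite{Iva}. We know of no proof of Theorem~\ref{KS2} other than the original one.

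\subsection{The main results}

We prove the two theorems in the following stronger forms.

\begin{Theorem}\label{main1}
There is a constant $C$, depending only on $\phi$, such that for $1<\sigma<\infty$ the function $\delta$ is differentiable at each point of $K_\sigma$ and
\[
  |\grad\delta(x)-\grad\delta(y)|\le C\,\frac{\sigma}{\sigma-1}\,\frac{|x-y|}{\delta(x)}
  \qquad\text{for }x,y\in K_\sigma .
\]
\end{Theorem}

\begin{Theorem}\label{main2}
The following statements hold.
\begin{enumerate}
\item $\Cut(K)\subseteq\Sigma_2$.
\item For $(a,\eta)\in N$, the whole segment $I(a,\eta)$ is contained in $\Sigma_2$ or disjoint from it.
\item $\rl\le\rr$ on $N$, with equality $\HM^{n-1}$ almost everywhere.
\item There is an $\HM^{n-1}$-null set $Z\subseteq N$ such that $\Sigma_2\setminus\Cut(K)=\bigcup_{(a,\eta)\in Z}I(a,\eta)$.
\end{enumerate}
\end{Theorem}

Theorem~\ref{main1} contains Theorem~\ref{KS1}. To obtain Theorem~\ref{KS2} from Theorem~\ref{main2}, let $R$ consist of the points $a+r\eta\in I(a,\eta)$ with $(a,\eta)\in Z$ and $r\ge\rl(a,\eta)$.

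Both proofs rest on Theorem~\ref{key}, which comes from evaluating a single function at two nearest points. One of the two points compared there is arbitrary: it need not be close to the other, lie on the same level set, or avoid the cut locus. Because of this freedom, the inequality is also the main hypothesis of an elementary inverse function lemma (Lemma~\ref{inverse}), which takes the place of the curvature estimates and of Buczolich's theorem.

Apart from calculus and basic measure theory, including Lebesgue's density theorem, we use only Alexandrov's theorem~\cite{Ale}: \emph{a convex function $\R^n\to\R$ is pointwise twice differentiable at $\LM^n$ almost every point.} No result of~\cite{KS} is used.

\subsection{Applications}

\paragraph{The leftover set.} It is asked in~\cite{KS}, after Theorem~1.5, whether the inclusion~\eqref{eq:R} is an equality. The answer is negative. In Theorem~\ref{example} the right-hand side contains an entire normal ray that misses $\Sigma_2$.

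\paragraph{A description of the cut locus.} By Corollary~\ref{lip} and Lemma~\ref{cut}, a point $x\notin K$ lies outside $\Cut(K)$ exactly when some, or equivalently every, selection $p$ of $\xi$ satisfies $|p(y)-p(x)|=O(|y-x|)$ as $y\to x$.

\section{Preliminaries}

\subsection{Notation}\label{sec:notation}

We write $u\bullet v$ and $|u|$ for the Euclidean inner product and norm, $\LM^n$ for Lebesgue measure, and $\HM^{n-1}$ for Hausdorff measure. A \emph{density point} of a set is a point at which its Lebesgue density equals $1$.

Fix any function $p:\R^n\to K$ with $p(y)\in\xi(y)$ for all $y$. No regularity of $p$ is assumed. Set
\[
  F=\tfrac12\phi^2,\qquad \nu(y)=\frac{y-p(y)}{\delta(y)}\quad\text{for }y\notin K .
\]

\subsection{Basic concepts}\label{sec:basic}

\begin{Definition}
The norm $\phi$ is \emph{uniformly convex} if $\phi-\gamma|\cdot|$ is convex for some $\gamma>0$.
\end{Definition}

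\begin{Definition}
A real function $f$ defined near $x$ is \emph{pointwise twice differentiable} at $x$ if some polynomial $P$ of degree at most $2$ satisfies $P(x)=f(x)$ and $f(y)=P(y)+o(|y-x|^2)$ as $y\to x$.
\end{Definition}

\begin{Remark}\label{segments}
The triangle inequality gives $|\delta(x)-\delta(y)|\le\phi(x-y)$. Hence, for $(a,\eta)\in N$, the function $r\mapsto r-\delta(a+r\eta)$ is continuous, nonnegative and nondecreasing on $[0,\infty)$. Therefore
\[
  \delta(a+r\eta)=r\quad\text{and}\quad a\in\xi(a+r\eta)
  \qquad\text{for all real $r$ with }0\le r\le\rr(a,\eta).
\]
Every $x\notin K$ has this form, with $(a,\eta)=(p(x),\nu(x))$ and $r=\delta(x)$.
\end{Remark}

\subsection{Auxiliary results}

The hypotheses on $\phi$ enter only through the first lemma.

\begin{Lemma}\label{norm}
There are $0<m\le M<\infty$ with the following properties.
\begin{enumerate}
\item\label{norm:a} The functions $\phi^2-m|\cdot|^2$ and $M|\cdot|^2-\phi^2$ are convex.
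\item\label{norm:b} The map $\grad F$ is $M$-Lipschitz on $\R^n$, and it is a $\cnt1$-diffeomorphism of $\R^n\setminus\{0\}$ onto an open set.
\item\label{norm:c} For $u,v\in\R^n$ and $0<\theta<1$,
\[
  m|(1-\theta)u-\theta v|^2
  \le(1-\theta)\phi(u)^2+\theta\phi(v)^2-\theta(1-\theta)\phi(u+v)^2
  \le M|(1-\theta)u-\theta v|^2 .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
The function $F$ is of class $\cnt1$ on $\R^n$, and for $u\ne0$
\[
  \uD^2F(u)(v,v)=(\uD\phi(u)v)^2+\phi(u)\,\uD^2\phi(u)(v,v).
\]
Both terms are nonnegative. The first is positive if $v$ is a nonzero multiple of $u$. The second is positive if $v$ is not a multiple of $u$, by uniform convexity. As $\uD^2F$ is continuous and $0$-homogeneous off the origin, we can choose $0<m\le M<\infty$ so that $m|v|^2\le\uD^2F(u)(v,v)\le M|v|^2$ for all $u\neq0$ and all $v$. Integration along segments gives~\ref{norm:a} and
\[
  m|u-v|\le|\grad F(u)-\grad F(v)|\le M|u-v| .
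\]
With the inverse function theorem this gives~\ref{norm:b}.

If $G$ is convex and $2$-homogeneous, then
\[
  G(u+v)\le\theta\,G\Bigl(\frac u\theta\Bigr)+(1-\theta)\,G\Bigl(\frac v{1-\theta}\Bigr)
  =\frac{G(u)}\theta+\frac{G(v)}{1-\theta}.
\]
Applying this to the two functions in~\ref{norm:a} yields~\ref{norm:c}, because
\[
  (1-\theta)|u|^2+\theta|v|^2-\theta(1-\theta)|u+v|^2=|(1-\theta)u-\theta v|^2 .\qedhere
\]
\end{proof}

The next lemma is classical; compare \cite{Asp}, \cite{Ban} and \cite[1.2, 2.41]{KS}. We include the standard arguments.

\begin{Lemma}\label{dict}
The following statements hold.
\begin{enumerate}
\item\label{dict:a} If $p$ is continuous at $x\notin K$, then $\delta$ is differentiable at $x$ and $\grad\delta(x)=\grad F(\nu(x))$.
\item\label{dict:b} A point $x\notin K$ lies outside $\Sigma_2$ if and only if $p$ is differentiable at $x$.
\item\label{dict:c} $\LM^n(\Sigma_2)=0$.
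\end{enumerate}
\end{Lemma}

\begin{proof}
Put $V=\frac12\delta^2$ and $g(y)=\grad F(y-p(y))$. Outside $K$ the functions $V$ and $\delta$ have the same points of differentiability and of pointwise twice differentiability. By~\ref{norm}\ref{norm:b}, the maps $g$ and $p$ have the same points of differentiability outside $K$, and
\begin{equation}\label{eq:touch}
  V(y+v)\le F(y+v-p(y))\le V(y)+g(y)\bullet v+\tfrac M2|v|^2\qquad\text{for }y,v\in\R^n .
\end{equation}

\ref{dict:a} Using \eqref{eq:touch} at $x$ and at $x+v$ we get
\[
  g(x+v)\bullet v-\tfrac M2|v|^2\le V(x+v)-V(x)\le g(x)\bullet v+\tfrac M2|v|^2 .
\]
As $g$ is continuous at $x$, the function $V$ is differentiable there with gradient $g(x)=\delta(x)\grad F(\nu(x))$.

\ref{dict:b} Suppose $g$ is differentiable at $x$. The function $t\mapsto V(x+tv)$ is Lipschitz on $[0,1]$. By~\eqref{eq:touch}, its derivative equals $g(x+tv)\bullet v$ wherever it exists. Thus
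\[
  V(x+v)-V(x)=\int_0^1g(x+tv)\bullet v\,dt=g(x)\bullet v+\tfrac12\uD g(x)v\bullet v+o(|v|^2).
\]
Conversely, suppose $V$ has a second order Taylor polynomial $P$ at $x$. Then $g(x)=\grad P(x)$ by~\eqref{eq:touch}. Fix $0<\varepsilon<1$ and put $L=\frac12(M+\|\uD^2P\|)$. Replacing $V$ by $P$ in~\eqref{eq:touch} gives
\[
  (\grad P(y)-g(y))\bullet v\le L|v|^2+o(|y-x|^2)\qquad\text{as }y\to x,
\]
uniformly for $|v|=\varepsilon|y-x|$. Taking the supremum over these $v$ we find
\[
  \limsup_{y\to x}\frac{|g(y)-\grad P(y)|}{|y-x|}\le L\varepsilon .
\]
Since $\varepsilon$ is arbitrary and $\grad P$ is affine, $g$ is differentiable at $x$.

\ref{dict:c} The function $\frac M2|y|^2-V(y)=\sup_{a\in K}\bigl(\frac M2|y|^2-F(y-a)\bigr)$ is convex in $y$ by~\ref{norm}\ref{norm:a}. Apply Alexandrov's theorem.
\end{proof}

The last lemma is a variant of the rule for differentiating an inverse map. It plays the part that \cite[Lemma~2]{Zaj} plays in~\cite{KS}. Nothing is assumed about the size of the image of $h$.

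\begin{Lemma}\label{inverse}
Suppose $h,k:\R^n\to\R^n$, $w\in\R^n$, $0<L<\infty$, and
\[
  |h(y)-h(w)|\le L|y-w|,\qquad |k(z)-y|\le L|z-h(y)|\qquad\text{for all }y,z\in\R^n .
\]
Then $h$ is differentiable at $w$ if and only if $k$ is differentiable at $h(w)$.
\end{Lemma}

\begin{proof}
Taking $z=h(y)$ shows that $k(h(y))=y$. After translations we may assume $w=h(w)=0$, so $k(0)=0$.

Suppose $A=\uD h(0)$ exists. Taking $z=0$ gives $|y|\le L|h(y)|$, so $A$ is invertible. Taking $y=A^{-1}z$ gives
\[
  |k(z)-A^{-1}z|\le L|z-h(A^{-1}z)|=o(|z|).
\]

Suppose $B=\uD k(0)$ exists. Since $|h(y)|\le L|y|$, we have $y=k(h(y))=Bh(y)+o(|y|)$. Hence no nonzero vector is orthogonal to the image of $B$. So $B$ is invertible and $h(y)=B^{-1}y+o(|y|)$.
\end{proof}

\section{Lipschitz estimates}

Put $\kappa=(M/m)^{1/2}$, with $m$ and $M$ as in Lemma~\ref{norm}.

\begin{Theorem}\label{key}
Suppose $w,y\in\R^n$, $a\in\xi(w)$, $b\in\xi(y)$, $0<\theta<1$, and $x=(1-\theta)a+\theta w$. Then
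\begin{equation}\label{eq:key}
  |y-x-(1-\theta)(b-a)|\le\kappa\,|y-x| .
\end{equation}
In particular, $\xi(x)=\{a\}$.
\end{Theorem}

\begin{proof}
For $c\in\R^n$ set
\[
  f(c)=(1-\theta)\phi(y-c)^2+\theta\phi(w-y)^2-\theta(1-\theta)\phi(w-c)^2 .
\]
Since $\phi(y-b)\le\phi(y-a)$ and $\phi(w-b)\ge\phi(w-a)$, we have $f(b)\le f(a)$. Now use~\ref{norm}\ref{norm:c} with $u=y-c$ and $v=w-y$, for which $(1-\theta)u-\theta v=y-x-(1-\theta)(c-a)$. This gives
\[
  m|y-x-(1-\theta)(b-a)|^2\le f(b)\le f(a)\le M|y-x|^2 .
\]
For the last assertion take $y=x$.
\end{proof}

\begin{Corollary}\label{lip}
Suppose $1<\sigma<\infty$, $(a,\eta)\in N$, $0<\sigma r\le\rr(a,\eta)$, and $x=a+r\eta$. Then $\xi(x)=\{a\}$, $\nu(x)=\eta$, and
\begin{align}
  |p(y)-p(x)|&\le(1+\kappa)\frac{\sigma}{\sigma-1}\,|y-x| &&\text{for }y\in\R^n,\label{eq:p}\\
  |\nu(y)-\nu(x)|&\le\Gamma\,\frac{\sigma}{\sigma-1}\,\frac{|y-x|}{\delta(x)} &&\text{for }y\in\R^n\setminus K,\label{eq:nu}
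\end{align}
where $\Gamma$ depends only on $\phi$.
\end{Corollary}

\begin{proof}
By~\ref{segments}, Theorem~\ref{key} applies with $w=a+\sigma r\eta$ and $\theta=1/\sigma$. This gives everything except~\eqref{eq:nu}. That estimate follows from~\eqref{eq:p} and the identity
\[
  \delta(x)\bigl(\nu(y)-\nu(x)\bigr)=(y-x)-\bigl(p(y)-p(x)\bigr)-\bigl(\delta(y)-\delta(x)\bigr)\nu(y),
\]
because $\phi(\nu(y))=1$ and $|\delta(y)-\delta(x)|\le\phi(y-x)$.
\end{proof}

\begin{Remark}
For the Euclidean norm one may take $\kappa=1$, and then the constant in~\eqref{eq:p} is optimal. Indeed, equality holds if $K=\{a,b\}$, $y=(a+b)/2$, $p(y)=b$, and $x=a+(y-a)/\sigma$.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{main1}]
By~\eqref{eq:p}, the map $p$ is continuous at each point of $K_\sigma$. By~\ref{dict}\ref{dict:a}, $\delta$ is differentiable at these points, with $\grad\delta=(\grad F)\circ\nu$. As $\grad F$ is $M$-Lipschitz, \eqref{eq:nu} gives the estimate with $C=M\Gamma$.
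\end{proof}

\section{Twice differentiability points}

\begin{Remark}\label{fibration}
Let $x\in I(a,\eta)$. Then $\xi(x)=\{a\}$ by Corollary~\ref{lip}. If also $x=a'+r\eta'$ with $(a',\eta')\in N$ and $0<r\le\rr(a',\eta')$, then~\ref{segments} gives $a'=a$ and $r=\delta(x)$, so $\eta'=\eta$. Thus the normal segments are disjoint from each other and from $\Cut(K)$. By~\ref{segments} again,
\[
  \R^n\setminus(K\cup\Cut(K))=\bigcup_{(a,\eta)\in N}I(a,\eta)=\bigcup_{\sigma>1}K_\sigma .
\]
\end{Remark}

\begin{Lemma}\label{cut}
Suppose $x\notin K$, $L<\infty$, and $|p(y)-p(x)|\le L|y-x|$ for all $y$ near $x$. Then $x\notin\Cut(K)$.
\end{Lemma}

\begin{proof}
For $\frac12<\theta<1$ define
\[
  a=p(x),\qquad w=a+\theta^{-1}(x-a),\qquad b=p(w),\qquad y=(1-\theta)b+\theta w .
\]
Then $y-x=(1-\theta)(b-a)$, and $p(y)=b$ by the last assertion of Theorem~\ref{key}. Since $\phi(b-a)\le2\phi(w-a)\le4\delta(x)$, we have $y\to x$ as $\theta\to1$. So, for $\theta$ close to $1$,
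\[
  |b-a|\le L|y-x|=L(1-\theta)|b-a|\qquad\text{and}\qquad L(1-\theta)<1 .
\]
Hence $b=a$. This means $\delta(w)=\delta(x)/\theta$, so $x\in K_{1/\theta}$, and~\ref{fibration} applies.
\end{proof}

\begin{Lemma}\label{propagation}
Suppose $(a,\eta)\in N$ and $0<r<s<\rr(a,\eta)$. Then $p$ is differentiable at $a+r\eta$ if and only if it is differentiable at $a+s\eta$.
\end{Lemma}

\begin{proof}
Put $\theta=r/s$ and $w=a+s\eta$. As in \cite{San} and \cite{KS}, consider the dilations
\[
  h(y)=p(y)+\theta(y-p(y)),\qquad k(z)=p(z)+\theta^{-1}(z-p(z)).
\]
Since $\theta\ne1$, each of them has the same points of differentiability as $p$. Corollary~\ref{lip}, applied at $w$, shows that $h(w)=a+r\eta$ and that $|h(y)-h(w)|\le L|y-w|$ for some $L$ and all $y$. Next apply~\eqref{eq:key} with $y,z,p(y),p(z)$ in place of $w,y,a,b$. It reads
\[
  \theta\,|k(z)-y|=\bigl|z-h(y)-(1-\theta)(p(z)-p(y))\bigr|\le\kappa\,|z-h(y)|
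  \qquad\text{for all }y,z\in\R^n .
\]
The conclusion follows from Lemma~\ref{inverse}.
\end{proof}

It remains to pass from null sets in $\R^n$ to null sets in $N$. We follow the slicing argument of~\cite{KS}, with coordinate hyperplanes in place of the level sets of $\delta$.

\begin{Lemma}\label{null}
If $\LM^n(E)=0$, then $Y=\{(a,\eta)\in N:I(a,\eta)\subseteq E\}$ satisfies $\HM^{n-1}(Y)=0$.
\end{Lemma}

\begin{proof}
By Fubini's theorem there is a countable dense set $D\subseteq\R$ such that
\[
  S=E\cap\{x:x_i\in D\text{ for some }i=1,\dots,n\}
\]
is $\HM^{n-1}$-null. Some coordinate is nonconstant on any given segment, so $I(a,\eta)$ meets $S$ whenever $(a,\eta)\in Y$. The map $(p,\nu)$ equals $(a,\eta)$ on $I(a,\eta)$. Hence $Y$ is covered by the images under $(p,\nu)$ of the $\HM^{n-1}$-null sets
\[
  S\cap K_{1+1/j}\cap\{x:\delta(x)\ge1/j\},\qquad j=1,2,\dots
\]
By Corollary~\ref{lip} the map $(p,\nu)$ is Lipschitz on each of these sets, so the images are $\HM^{n-1}$-null.
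\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
In view of~\ref{dict}\ref{dict:b}, statement (a) follows from Lemma~\ref{cut} and statement (b) from Lemma~\ref{propagation}.

For (d), let $Z=\{(a,\eta)\in N:I(a,\eta)\subseteq\Sigma_2\}$. The asserted identity follows from (b) and~\ref{fibration}. Moreover $\HM^{n-1}(Z)=0$ by~\ref{dict}\ref{dict:c} and Lemma~\ref{null}.

We turn to (c). A point $x\notin K$ belongs to $K_\sigma$ if and only if $\delta(a+\sigma(x-a))=\sigma\delta(x)$ for some $a\in\xi(x)$. This condition passes to limits, because $\delta$ is continuous and the nearest points of a convergent sequence are bounded. So $K_\sigma$ is relatively closed in $\R^n\setminus K$, and in particular measurable. If $a+r\eta\in I(a,\eta)$ is a density point of $K_\sigma$, it therefore lies in $K_\sigma$, and $\sigma r\le\rr(a,\eta)$ by~\ref{fibration}. This proves $\rl\le\rr$.

By Lebesgue's density theorem, the set
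\[
  E=\bigcup_{\sigma>1\text{ rational}}\{x\in K_\sigma:x\text{ is not a density point of }K_\sigma\}
\]
is $\LM^n$-null. Suppose $\rl(a,\eta)<\rr(a,\eta)$ and $0<r<\rr(a,\eta)$. Choose a rational $\sigma$ with
\[
  \max\{r,\rl(a,\eta)\}<\sigma r<\rr(a,\eta).
\]
Then $a+r\eta$ lies in $K_\sigma$, and by the definition of $\rl$ it is not a density point of $K_\sigma$. Thus $I(a,\eta)\subseteq E$, and Lemma~\ref{null} completes the proof.
\end{proof}

We end with an example showing that $\rl<\rr$ is no obstacle to twice differentiability. It modifies \cite[4.17]{KS}, where the points of $K$ form a geometric sequence and the limiting ray lies in $\Sigma_2$.

\begin{Theorem}\label{example}
Let $\phi$ be the Euclidean norm on $\R^2$, let $e_1,e_2$ be the standard basis, and let
\[
  K=\{0\}\cup\{\pm e_1/j:j=1,2,\dots\}.
\]
Then $\rl(0,e_2)=0$, $\rr(0,e_2)=\infty$, and $I(0,e_2)\cap\Sigma_2=\varnothing$. In particular, no set $R$ as in Theorem~\ref{KS2} gives equality in~\eqref{eq:R}.
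\end{Theorem}

\begin{proof}
Clearly $\delta(re_2)=r$ for all $r>0$, so $\rr(0,e_2)=\infty$. Fix $r>0$. If $\frac1{j+1}\le|y_1|\le\frac1j$, then
\[
  \delta(y_1e_1)\le\frac1{2j(j+1)}\le y_1^2 .
\]
Since $\delta(y)^2=y_2^2+\delta(y_1e_1)^2$, it follows that $\delta(y)=y_2+O(y_1^4)$ near $re_2$. Thus $re_2\notin\Sigma_2$.

Let $\sigma>1$, and consider the vertical strip between two consecutive points of $K$, of width $\ell$. A point of the strip outside $K$ belongs to $K_\sigma$ exactly when its distance from one of the two edges is at most $\ell/(2\sigma)$. So, for every $j$, the set $K_\sigma$ fills the fraction $1/\sigma$ of the square $[-\frac1j,\frac1j]\times[r-\frac1j,r+\frac1j]$. Hence $re_2$ is not a density point of $K_\sigma$. As $r$ and $\sigma$ were arbitrary, $\rl(0,e_2)=0$.

The last assertion holds because $R\subseteq\Sigma_2$, whereas the right-hand side of~\eqref{eq:R} contains $I(0,e_2)$.
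\end{proof}

\end{document}
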